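# Network Coordination: Finding Any Equilibrium Is as Hard as Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network coordination games are a basic model of cooperative multi-agent learning: agents interact in pairs, and both members of a pair receive the same payoff. Finding a pure Nash equilibrium of such a game is PLS-complete. Gradient-based learners, however, only need to reach a mixed equilibrium, and the complexity of that problem has been open since 2011. In this article, we show that *finding any mixed equilibrium is CLS-complete, even with two actions per agent*. Equivalently, finding a stationary point of a multilinear quadratic polynomial on a box is as hard as finding one for a general smooth function. Hardness was previously known for multilinear polynomials of degree five, and for quadratic polynomials with square terms. We compare our reduction with these results and derive consequences for policy search and mean-field inference.

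## 1 Introduction

We consider a team of agents whose common cost is a sum of pairwise terms. This model is known as a network coordination game, or identical-interest polymatrix game. In cooperative reinforcement learning it appears as a coordination graph (Guestrin et al., 2002). With two actions per agent, its expected cost is also the mean energy of a Boltzmann machine under a product distribution. Local methods such as independent policy gradient (Leonardos et al., 2022) look for a first-order stationary point of this cost, which is the same thing as a mixed Nash equilibrium. For bounded costs, accuracy $\epsilon$ can be reached in time polynomial in $1/\epsilon$. The question is whether some algorithm reaches it in time polynomial in $\log(1/\epsilon)$.

For pure equilibria, the problem is PLS-complete (Schäffer and Yannakakis, 1991). Mixed equilibria include saddle points and could be easier to find. Cai and Daskalakis (2011) observed that the mixed problem lies in PPAD ∩ PLS. Daskalakis and Papadimitriou (2011) made it one of the motivating problems of their class CLS, leaving its hardness open. Fearnley et al. (2022) later proved that CLS equals PPAD ∩ PLS, and that it captures the search for a point where gradient descent stops.

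Two results come close to settling the question. Babichenko and Rubinstein (2021) proved CLS-hardness when agents interact in groups of five. Fearnley et al. (2024) proved it for quadratic programs on a box, using square terms, which the expected cost of a game cannot contain. Both leave the pairwise case open, and Anagnostides et al. (2025) still describe its hardness as a general belief.

Our main contribution (Theorem 3) is that *computing a Nash equilibrium of a network coordination game is CLS-complete, even with two actions per agent*. Section 2 gives the background, and Section 3 states and proves the result. Section 4 compares it with earlier work and draws consequences for learning. Section 5 lists some remaining questions.

## 2 Background and notations

In a two-action network coordination game with $d$ agents, each pair $i<j$ has a rational cost table $\phi_{ij}$ on $\{0,1\}^2$, charged to both agents. Let agent $i$ play action $1$ with probability $x_i$. The expected sum of the tables is a polynomial $\Phi(x)$ on $[0,1]^d$, of degree at most two and without square terms. Every such polynomial arises in this way when $d\ge2$.

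Since $\Phi$ is affine in each variable, $x$ is a Nash equilibrium if and only if every variable $w$ satisfies
$$
\partial_w\Phi>0\ \Rightarrow\ w=0,\qquad\qquad \partial_w\Phi<0\ \Rightarrow\ w=1. \tag{1}
$$
It is an *$\epsilon$-equilibrium* if $w\,\partial_w\Phi\le\epsilon$ and $-(1-w)\,\partial_w\Phi\le\epsilon$ for every $w$.

We say that a term of $\Phi$ *pushes $w$ toward $1$* if its derivative in $w$ is nonpositive, and *toward $0$* if it is nonnegative. The *strength* of the push is the absolute value of the derivative. The push is *strict* if its strength is nonzero.

We reduce from End-of-Potential-Line (Hubáček and Yogev, 2017; Fearnley et al., 2020), in its layered form. An instance is a graph with node set $\{1,\dots,N\}\times\{0,1\}^\ell$. The two coordinates of a node are its *layer* and its *name*. Each node has at most one neighbor in the next layer, at most one in the previous layer, and no others. The neighbors are given by a successor circuit and a predecessor circuit, an edge being present when the two agree. The *origin* $(1,0^\ell)$ has a neighbor. A *solution* is any other node with exactly one neighbor.

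**Theorem 1** (Göös et al., 2022; Fearnley et al., 2022). *Finding a solution of End-of-Potential-Line is complete for* PPAD ∩ PLS = CLS.

By adding layers of isolated nodes, we assume that $N=2^n-1$ with $n\ge2$. A node is *regular* if it is the origin or has two neighbors. Thus every non-isolated node is regular or is a solution. The origin is the only regular node of layer $1$, and layer $N$ has none.

We also use the reflected Gray code $\gamma(0),\dots,\gamma(N)$, an enumeration of $\{0,1\}^n$ that can be computed and inverted in polynomial time (Knuth, 2011). For $1\le e\le N$, *step $e$* joins $\gamma(e-1)$ to $\gamma(e)$ and flips a single digit $i(e)$. Odd steps flip digit $1$, and even steps flip another digit. Flipping digit $i\ge2$ of a word is a step if and only if digit $i-1$ is $1$ and all earlier digits are $0$. We call this the *pattern of $i$*. Flipping digit $1$ is always a step.

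## 3 Main result

The game has a clock that indicates a layer, a memory that stores names, and two registers that evaluate circuits. When the memory contains a piece of a path of the graph, the clock runs forward. Otherwise it runs backward, to the beginning, where the origin is loaded. One register handles odd steps and the other even steps, so that each can be erased while the other is in use. We will show that this mechanism can only be at rest next to a solution, even under mixed strategies.

We start with the clock. Each digit has three variables, and is meant to change along the path $000,100,110,111$.

**Definition 1** (Clock). Digit $i\in\{1,\dots,n\}$ consists of variables $u_i,m_i,v_i$. For $b\in\{0,1\}$, define the affine functions
$$
\delta_i^b=|u_i-b|+|m_i-b|+|v_i-b|,\qquad o_i=u_i-v_i .
$$
The digit is *closed* if $\delta_i^0=0$ or $\delta_i^1=0$. The distance to the pattern of $i$ is $D_i=\delta_{i-1}^1+\sum_{j<i-1}\delta_j^0\le 3n$, with $D_1=0$. Set
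$$
G_i=o_iD_i+7n\big(m_i(1-u_i)+v_i(1-m_i)\big).
$$

The derivatives of $G_i$ in its own digit are
$$
\partial_{u_i}G_i=D_i-7n\,m_i,\qquad \partial_{m_i}G_i=7n(1-u_i-v_i),\qquad \partial_{v_i}G_i=7n(1-m_i)-D_i. \tag{2}
$$
If $o_i\ge0$, then $G_i$ pushes the variables of the lower digits toward the pattern of $i$, with strength $o_i$. All derivatives of $G_i$ are at most $7n$ in absolute value.

The substitution $(u_i,m_i,v_i)\mapsto(1-v_i,1-m_i,1-u_i)$ preserves $G_i$ and $o_i$, and exchanges the two values of the digit. This is the symmetry we use below.

The *memory* consists of four blocks of $\ell$ variables, indexed by the integers modulo $4$. The memory variables and $m_1,\dots,m_n$ are called *inputs*.

**Definition 2** (Program). A program is an ordered list of *wires*. A *literal* is a statement "$\omega=0$" or "$\omega=1$" about an input or a wire, or a statement "$\omega$ is defined" about a wire. Each wire has a list of *cases*. A case is a conjunction of literals about distinct inputs or earlier wires, together with an output bit.

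In an execution on Boolean inputs, at most one case of each wire may be true. The wire takes the output of that case. If there is none, the wire is undefined and all literals about it are false.

Each case has its own variable $c\in[0,1]$. The *value* $[\lambda]$ of a literal $\lambda$ is an affine function:

- for an input $w$, $[w=1]=w$ and $[w=0]=1-w$;
- for a wire $\omega$, $[\omega=b]$ is the sum of the variables of its cases with output $b$, and $[\omega\text{ is defined}]=[\omega=0]+[\omega=1]$.

The *penalty* of a case is $\Pi_c=\sum_{\lambda}(1-[\lambda])$, where $\lambda$ ranges over its literals.

A Boolean gate is a wire with one case per row of its truth table. Our gates take only wires as arguments. An input $w$ is accessed through a *guarded read*, a wire with the three cases
$$
(\omega=0)\mapsto0,\qquad(\omega=1,\ w=0)\mapsto0,\qquad(\omega=1,\ w=1)\mapsto1,
$$
where $\omega$ is an earlier wire. We say that $w$ is *read* when $\omega=1$.

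**Definition 3** (Registers). Register $r\in\{0,1\}$ is the following program of polynomial size. Unspecified output bits are $1$.

1. *Time.* Read $m_1,\dots,m_n$ in order, but skip the digit whose flip is a step of parity $r$, if there is one. Whether to skip a digit depends only on the digits already read. If a digit is skipped, the register *holds* the corresponding step $e$, which is determined by the other digits.

   Gates compute the bits $e_k$ of $e=\sum_{k=0}^{n-1}2^ke_k$ and the *targets* $\tau^-=\gamma(e-1)$ and $\tau^+=\gamma(e)$. These are all zero if no step is held. The stage ends with a wire whose only case is "all previous wires are defined and a step is held". Its variable is $z_r^-$.

2. *Node.* If a step $e\ge2$ is held, read block $e\bmod4$ and no other. The register then *holds* the node of layer $e$ with that name. If step $1$ is held, read no memory and hold the origin. If no step is held, read no memory and hold no node.

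   If the node held is regular, the register makes *demands*: for this node and each of its neighbors, the block indexed by the layer modulo $4$ should contain the name. Otherwise it makes none. For each memory variable $y$ and bit $b$, gates compute a separate wire $q_y^b$, equal to $1$ exactly when $y=b$ is demanded.

3. *Check.* For each memory variable $y$, there is a *check wire* with the three cases
$$
(q_y^0=0,\ q_y^1=0),\qquad(q_y^0=1,\ y=0),\qquad(q_y^1=1,\ y=1).
$$
   Next comes a wire whose only case is "all previous wires are defined and a regular node is held". Its variable is $z_r^+$. Finally, for each $k$, there is a wire whose only case is "the wire of $z_r^+$ is defined and $e_k=1$". Its variable is $h_{r,k}$.

A check wire has no case for a violated demand. This will ensure that checking a bit never holds it at the wrong value.

**Definition 4** (The game). Add a *selector* variable $s$, and write $s_1=s$ and $s_0=1-s$. Add a variable $p_{r,\sigma,i,b}$ for each register $r$, direction $\sigma\in\{-,+\}$, digit $i$ and bit $b$. Let $T$ be the total number of cases, and set
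$$
Q=100n,\qquad B=300QN,\qquad \eta=\frac1{2T},\qquad \kappa_-=1,\qquad\kappa_+=3,
$$
$$
\beta_0=o_1-\tfrac12,\qquad\qquad\beta_1=\sum_{i\ge2}o_i-\tfrac12 .
$$
With all literals taken in register $r$, define
$$
\begin{aligned}
V_r&=Q\sum_k2^k\big(1-[e_k=0]-2h_{r,k}\big)+B\,(2-z_r^--z_r^+),\\
P_r&=\sum_{\sigma,i,b}\kappa_\sigma\,p_{r,\sigma,i,b}\Big(1+\delta_i^b+10\big(2-[\tau_i^\sigma=b]-z_r^\sigma-s_r\big)\Big),\\
S_r&=\eta\,\beta_r\sum_{c\text{ in register }r}c,\\
Y_r&=\frac\eta4\sum_{y,b}[q_y^b=1]\,|y-b| .
\end{aligned}
$$
Let $H=\sum_r(s_rV_r+P_r+S_r+Y_r)$, and let $M$ be the sum of the absolute values of its coefficients. List the cases of register $0$ and then those of register $1$, in program order. Define
$$
W_c=100\Big(M+\sum_{c'\text{ after }c}W_{c'}\Big),\qquad U_1=100\Big(M+\sum_cW_c\Big),\qquad U_{i+1}=700n\,U_i .
$$
The cost of the game is
$$
\Phi=\sum_iU_iG_i+R+H,\qquad\text{where}\quad R=\sum_cW_c\,c\,\Pi_c .
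$$

The selector compares the values $V_r$. The term $P_r$ moves the clock, $S_r$ switches the register on and off, and $Y_r$ writes to the memory.

Every monomial of $\Phi$ is a product of at most two distinct variables, and all coefficients have polynomially many bits. So $\Phi$ is a two-action network coordination game, and it can be constructed in polynomial time.

Given an equilibrium, round each input to the nearest bit, breaking ties arbitrarily. From now on, the words "true", "holds", "reads", "demands" and "target" refer to the executions on these rounded inputs. We can now state the central property of the construction.

**Theorem 2.** *At every Nash equilibrium of $\Phi$, one of the registers holds a node that is adjacent to a solution.*

The proof uses four lemmas, all about a fixed equilibrium. Let $\gamma(t)$ be the rounding of $(m_1,\dots,m_n)$. The steps held are those among $t$ and $t+1$ that lie in $\{1,\dots,N\}$, each by the register of its parity. Such a step $e$ is *lit* if
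$$
m_j\in\{0,1\}\ \text{ for all }j\ne i(e),\qquad\text{and}\qquad\sum_{j\ne i(e)}o_j\le0.01 .
$$
Register $r$ is *selected* if $s_r>0$.

**Lemma 1.** *Every digit satisfies $o_i\ge0$, and $o_i>0$ implies $D_i\le0.01$. Moreover, some step is lit.*

*Proof.* This is clear if all digits are closed. Otherwise, let $i$ be the highest digit that is not closed. The terms $G_l$ with $l>i$ have $o_l=0$, so they exert no push on digits $1,\dots,i$. The push of $R+H$ on any clock variable has strength at most $0.01\,U_1$. Hence the derivatives of $\Phi/U_i$ in digit $i$ are within $0.01$ of (2).

By (1), $m_i\ge\frac12$ implies $u_i=1$, and $m_i\le\frac12$ implies $v_i=0$. In both cases,
$$
o_i=1-|1-u_i-v_i|\ge0 .
$$
If $u_i=0$, then $v_i=0$, and (2) gives $m_i=0$, so the digit would be closed. Therefore $u_i>0$, and by symmetry $v_i<1$.

Suppose that $D_i>0.01$. By (1) and (2), $u_i>0$ then forces $m_i>0$, and $v_i<1$ forces $m_i<1$. Thus $\partial_{m_i}\Phi=0$, which gives $o_i\ge0.99$. So $U_iG_i$ pushes every variable of a lower digit toward the pattern of $i$ with strength at least $0.99\,U_i$. The other terms have total strength at most
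$$
7n\sum_{l<i}U_l+0.01\,U_1<0.1\,U_i .
$$
By (1), $D_i=0$, a contradiction. Hence $D_i\le0.01$.

We now treat the digits $j=i-1,\dots,1$ in this order, assuming that those strictly between $j$ and $i$ are closed. Among the higher terms, only $G_i$ acts on digit $j$, and it pushes toward the pattern. By symmetry, suppose that the pattern prescribes $1$, so that $u_j,m_j,v_j\ge0.99$. The first two derivatives in (2) are then below $-1$, so $u_j=m_j=1$.

If $j\ge2$, then $\delta_{j-1}^0\le D_i\le0.01$, so $D_j\ge2$. The third derivative is therefore at most $-2$, and the digit is closed. If $j=1$, we have $o_1=1-v_1\in[0,0.01]$.

This proves the first claim. The lower $m_j$ match the pattern of $i$ exactly, so flipping digit $i$ of $\gamma(t)$ is a step, and this step is lit. ∎

In particular, *for $l>j$, the term $G_l$ pushes digit $j$ toward its rounded value $\gamma(t)_j$*. Indeed, either $o_l=0$, or the rounded lower digits match the pattern of $l$.

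Call an input *exact* if it equals $0$ or $1$. Call a wire *exact* if the variable of its true case, when there is one, equals $1$.

**Lemma 2.**

*(a) If $c>0$, then the case $c$ is true and each of its literals has value at least $0.99$. All literals have values in $[0,1]$, and false literals about wires have value $0$. Each term of $R$ pushes each input toward its rounded value.*

*(b) If $p_{r,\sigma,i,b}>0$, then $s_r>0$, $z_r^\sigma>0$, and $\tau_i^\sigma=b$ in register $r$. If $s_r\ge\frac12$, $z_r^\sigma\ge0.99$ and $\tau_i^\sigma=b$ in register $r$, then $p_{r,\sigma,i,b}=1$.*

*(c) In a register holding a lit step, a wire is exact whenever its true case involves only exact inputs and wires.*

*(d) If $s_r=0$ and $\beta_r>0$, then all case variables of register $r$ are zero.*

*Proof.* (a) We use induction along each program. A variable $c$ has coefficient $0$ or $-1$ in each later penalty, so
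$$
\partial_c\Phi\ge W_c\Pi_c-\sum_{c'\text{ after }c}W_{c'}-M=W_c(\Pi_c-0.01).
$$
Thus $c>0$ implies $\Pi_c\le0.01$. By induction, the summands of $\Pi_c$ are nonnegative, so each literal of $c$ has value at least $0.99$. Such a literal is true: by rounding if it concerns an input, and by induction if it concerns a wire.

At most one case of the current wire is true, so at most one has a positive variable. This completes the induction. The last assertion holds because only true cases act on the inputs.

(b) The derivative of $\Phi$ in $p_{r,\sigma,i,b}$ is $\kappa_\sigma$ times the large parenthesis in $P_r$. This parenthesis is at least $1$ if any of $[\tau_i^\sigma=b]$, $z_r^\sigma$ and $s_r$ is zero. Under the second set of assumptions, part (a) applied to $z_r^\sigma$ gives $[\tau_i^\sigma=b]\ge0.99$. The parenthesis is then at most $4+10(0.02-0.5)<0$.

(c) The true case $c$ has $\Pi_c=0$. The later penalties, $s_rV_r$ and $P_r$ all have nonpositive derivatives in $c$. Since the step is lit, $\beta_r\le-0.49$. Therefore $\partial_c\Phi\le-0.49\,\eta+\eta/4<0$, and $c=1$.

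(d) By (b), all variables $p_{r,\sigma,i,b}$ vanish. We go backward through the register. If the cases after $c$ have variable zero, then $\partial_c\Phi\ge W_c\Pi_c+\eta\beta_r>0$, so $c=0$. ∎

The next lemma shows that a piece of path certified by one register, even with a very small variable $z^+$, is certified exactly by the register of a lit step.

**Lemma 3.** *Assume that neither register holds a node adjacent to a solution. Let $e$ be a lit step, held by register $r$.*

*(a) If $z_0^+=z_1^+=0$, then $t\ge1$ and $V_r=Qe+B$.*

*(b) Otherwise, $t<N$ and $V_r=-Qe$.*

*Proof.* The clock inputs read by $r$ are exact. By Lemma 2(c), stage 1 of $r$ is exact, and $z_r^-=1$.

We will use the following observation. Suppose that stage 2 of $r$ is exact and demands $y=b$. Suppose also that neither register reads $y$, and that the other register makes no demand on it. Then the only true case that can involve $y$ is the check of $r$ for the value $b$, which pushes toward $b$. The term $Y_r$ pushes strictly toward $b$, and $Y_{1-r}$ exerts no push. Hence $y=b$ exactly.

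(a) Suppose that $t=0$. Then $e=1$, and the other register holds no step. Register $r$ reads no memory and holds the origin, so its stage 2 is exact. By the observation, all its demands are met exactly. Lemma 2(c) gives $z_r^+=1$, contrary to the assumption.

Thus $t\ge1$. By Lemma 2(a), all $h_{r,k}$ vanish, so $V_r=Qe+B$.

(b) Let $r'$ be a register with $z_{r'}^+>0$. It holds a step $e'$ and a regular node $\xi$. Layer $N$ has no regular node, so $t\le e'<N$.

By Lemma 2(a), every check wire of $r'$ has a true case with variable at least $0.99$. Each bit demanded by $r'$ is therefore pushed toward the demanded value with strength at least $99M$. No term of $R$ opposes this push, and $H$ has strength at most $M$. So all demands of $r'$ are met exactly.

If $e=e'$, then $r=r'$, and every memory variable that $r$ reads or checks is exact.

If $e\ne e'$, then $|e-e'|=1$, and $\xi$ has a neighbor $\zeta$ in layer $e$. By assumption $\zeta$ is not a solution, so it is regular. Block $e\bmod4$ contains its name exactly, and if $e=1$ then $\zeta$ is the origin. Hence $r$ holds $\zeta$, and its stage 2 is exact. Its demands for $\zeta$ and $\xi$ are already met exactly. The remaining demand, if there is one, concerns layer $2e-e'=e'\pm2$. Modulo $4$, this differs from $e'-1$, $e'$ and $e'+1$, so the observation shows that this demand is also met exactly.

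In both cases, Lemma 2(c) gives $z_r^+=1$ and $h_{r,k}=e_k$ for all $k$. Hence $V_r=Q(e-2e)=-Qe$. ∎

The last lemma shows that a clock that is pushed in one direction can be stopped only by a selected register behind it.

**Lemma 4.** *Fix a direction $\sigma$. Let $f=t+1$ if $\sigma=+$, and $f=t$ if $\sigma=-$. Assume that:*

*(i) $1\le f\le N$, and every selected register holds a step;*

*(ii) whenever the targets $\tau^\sigma$ of the selected registers agree on a digit, $H$ strictly pushes the three variables of that digit toward their common value.*

*Then $f$ is lit, and some selected register holds a step other than $f$.*

*Proof.* Let $i=i(f)$. The target $\tau^\sigma$ of a selected register is either $\gamma(t)$ or the other endpoint of $f$. So these targets all agree with $\gamma(t)$ on each digit $j\ne i$.

Fix such a digit $j$, and suppose by symmetry that $\gamma(t)_j=1$. The term $R$ and the terms $G_l$ with $l>j$ push its variables toward $1$, and $H$ does so strictly. We apply (2) three times:

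- since $m_j\ge\frac12$, we have $\partial_{u_j}G_j\le0$, so $u_j=1$;
- then $\partial_{m_j}G_j=-7n\,v_j\le0$, so $m_j=1$;
- then $\partial_{v_j}G_j=-D_j\le0$, so $v_j=1$.

All digits other than $i$ are therefore closed, and $f$ is lit. Also, $D_i=0$, and no $G_l$ with $l>i$ acts on digit $i$.

Suppose now that the register $r$ holding $f$ is the only one selected. By symmetry, let $\gamma(t)_i=0$. Then $m_i\le\frac12$, while $H$ strictly pushes digit $i$ toward $1$. By (2), $\partial_{v_i}\Phi\ge U_i(3.5n-0.01)>0$, so $v_i=0$. Since $\partial_{u_i}G_i\le0$ and $R$ does not involve $u_i$, we have $u_i=1$.

It follows that $o_i=1$ and $\beta_{1-r}=\frac12$. By Lemma 2(d), all case variables of register $1-r$ vanish. Register $r$ skips $m_i$, so none of its true cases involves $m_i$. Hence $\partial_{m_i}R=0$.

By (2), we also have $\partial_{m_i}G_i=0$. Thus $\partial_{m_i}\Phi=\partial_{m_i}H<0$, and $m_i=1$. This contradicts $m_i\le\frac12$. ∎

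*Proof of Theorem 2.* Suppose that neither register holds a node adjacent to a solution. The part of $\Phi$ that depends on the selector is $s_0C_0+s_1C_1$, where
$$
C_r=V_r-10\sum_{\sigma,i,b}\kappa_\sigma\,p_{r,\sigma,i,b}\in[V_r-80n,\ V_r].
$$
By (1), a selected register minimizes $C_r$. So every selected register $r$ satisfies
$$
V_r\le\min(V_0,V_1)+80n . \tag{3}
$$
Within $H$, only the terms $P_r$ and $S_r$ involve the clock. The push of $S_0+S_1$ on a clock variable has strength at most $\eta T=\frac12$.

*First case: $z_0^+=z_1^+=0$.* By Lemmas 1 and 3(a), we have $t\ge1$ and $\min(V_0,V_1)\le QN+B$. All $h_{r,k}$ vanish, so $V_r\ge B+B(1-z_r^-)$ for both registers. By (3), every selected register has $z_r^-\ge0.99$, and therefore holds a step.

By Lemma 2(b), the variables $p_{r,+,i,b}$ vanish. Consider a digit on which the targets $\tau^-$ of the selected registers agree. Every term of $P_0+P_1$ pushes this digit toward the common value. A register with $s_r\ge\frac12$ does so with strength $1$, which exceeds that of $S_0+S_1$.

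Lemma 4 therefore applies with $\sigma=-$. Step $t$ is lit, and a selected register $r$ holds step $t+1$. Lemmas 2(a) and 3(a) give
$$
V_r\ge Q(t+1)+B,\qquad V_{1-r}=Qt+B .
$$
Since $Q>80n$, this contradicts (3).

*Second case: $z_0^+>0$ or $z_1^+>0$.* By Lemmas 1 and 3(b), we have $t<N$ and $\min(V_0,V_1)\le0$. Both registers satisfy $V_r\ge-2QN+B(2-z_r^--z_r^+)$. By (3), every selected register has $z_r^+\ge0.99$, and therefore holds a step.

Consider a digit on which the targets $\tau^+$ of the selected registers agree. By Lemma 2(b), the terms of $P_0+P_1$ with $\sigma=+$ push it toward the common value with total strength at least $3$. Those with $\sigma=-$ have strength at most $1$ per register, and $S_0+S_1$ has strength at most $\frac12$.

Lemma 4 therefore applies with $\sigma=+$. Step $t+1$ is lit, and a selected register $r$ holds step $t$. In this register, Lemma 2(a) gives $1-[e_k=0]\ge e_k$ and $h_{r,k}\le e_k$. Together with Lemma 3(b), this yields
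$$
V_r\ge-Qt,\qquad V_{1-r}=-Q(t+1),
$$
which again contradicts (3). ∎

The main result follows by combining Theorems 1 and 2 with a standard rounding argument (see Etessami and Yannakakis, 2010).

**Theorem 3.** *Computing a Nash equilibrium of a network coordination game is CLS-complete, even if every agent has two actions. The same holds for $\epsilon$-equilibria, with $\epsilon$ given in binary.*

*Proof.* Both problems belong to PPAD ∩ PLS (Cai and Daskalakis, 2011), which equals CLS.

Given an exact equilibrium of $\Phi$, round the inputs, execute the two registers and inspect the neighbors of the nodes they hold. By Theorem 2, this finds a solution of End-of-Potential-Line in polynomial time. Hardness follows from Theorem 1.

Now consider an $\epsilon$-equilibrium. For each variable $w$, one of $w$ and $\partial_w\Phi$ is at most $\sqrt\epsilon$, and so is one of $1-w$ and $-\partial_w\Phi$. Choose such a quantity from each pair. All these quantities are affine in $x$.

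Consider the linear program that minimizes $\theta\ge0$ over $x\in[0,1]^d$, subject to each chosen quantity being at most $\theta$. Its value is at most $\sqrt\epsilon$. This value is also a rational number whose bit length is bounded by a polynomial in the size of $\Phi$, whatever the choices made. For a suitable $\epsilon$ with polynomially many bits, it must therefore be zero. An optimal point then satisfies (1), and is an exact equilibrium. ∎

## 4 Discussion

We first identify the earlier ideas on which the reduction draws. We then compare Theorem 3 with known hardness results and give consequences for learning.

### 4.1 Closely related constructions

Evaluating circuits with geometrically decreasing weights, and alternating between two copies of a circuit, are classical techniques for PLS-hardness (Krentel, 1989; Schäffer and Yannakakis, 1991). Those reductions only need to control pure profiles. Babichenko and Rubinstein (2021) use weighted circuits under mixed strategies, with interactions of higher degree. Sending all points off the paths back to the origin goes back to Hirsch et al. (1989), and was used for CLS by Hubáček and Yogev (2017). The rule enforced by our clock is that of the Chinese rings puzzle (Knuth, 2011).

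The new difficulty is to exclude unintended saddle points using pairwise terms only. Two features of the construction do this.

First, the heavy terms exert exactly zero push on the clock variable that should move next. The three variables of a digit let a register be erased just before one of its inputs changes (Lemma 4).

Second, a register checks both neighbors of its node, so a certificate passes between the registers in either direction (Lemma 3). This is where the predecessor circuit is needed. A reduction using successors alone would prove PLS-hardness, and hence PLS ⊆ PPAD.

### 4.2 Relations to known hardness results

Table 1 compares results on stationary points of polynomials over a box.

**Table 1.** Complexity of finding a stationary point.

| | Degree | Multilinear | Points accepted | Complete for |
|---|---|---|---|---|
| Schäffer and Yannakakis (1991) | 2 | yes | vertices only | PLS |
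| Babichenko and Rubinstein (2021) | 5 | yes | all | CLS |
| Fearnley et al. (2024) | 2 | no | all | CLS |
| Theorem 3 | 2 | yes | all | CLS |

**Degree.** Degree two is the smallest possible, since a linear function can be minimized one coordinate at a time. The number of actions is also the smallest possible.

**Square terms.** Theorem 3 implies the hardness of box-constrained quadratic programs, and its proof does not use that result. Hollender et al. (2025) remove square terms by introducing adversaries, and obtain hardness for two-team zero-sum polymatrix games. In our games, all agents have the same objective.

**Accuracy.** As in the other results of the table, the accuracy must be allowed to be very small. If $\Phi$ takes values in $[0,1]$, best responses that gain more than $\epsilon$ reach an $\epsilon$-equilibrium within $1/\epsilon$ updates. Theorem 3 rules out a running time polynomial in the size of the game and $\log(1/\epsilon)$, unless every problem in CLS can be solved in polynomial time.

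### 4.3 Consequences for learning

**Local policy search.** Let $J$ be the expected return on a convex class of policies. Following Scherrer and Geist (2013), call a policy an *$\epsilon$-local optimum* if the derivative of $J$ toward every policy of the class is at most $\epsilon$. A standard convex class is given by state aggregation: states carry labels, and states with the same label share an action distribution.

**Theorem 4.** *Finding an $\epsilon$-local optimum over a state-aggregated policy class, with $\epsilon$ in binary, is CLS-hard. This holds for a known MDP with two actions and two decisions per episode, in which no label is seen twice in an episode.*

*Proof.* Take a two-action game whose cost tables are bounded by $A>0$ in absolute value. An episode starts in a uniformly chosen state $(i,j)$ with $i<j$, labeled $i$. Action $a$ leads to the state $(i,j,a)$, labeled $j$. There, action $b$ ends the episode with reward $(A-\phi_{ij}(a,b))/(2A)$.

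A policy is a point $x\in[0,1]^d$, and its return is
$$
J(x)=\frac12-\frac{\Phi(x)}{A\,d(d-1)} .
$$
Considering policies that differ from $x$ on a single label shows that an $\epsilon$-local optimum is an $A\,d(d-1)\epsilon$-equilibrium. Theorem 3 applies. ∎

This encoding is familiar from imperfect-recall games (Tewolde et al., 2023). Applied to the earlier CLS results of Table 1, it requires either five decisions or a repeated label. With one decision, $J$ is linear and the problem is easy.

**Mean-field inference.** For the Boltzmann machine with energy $\Phi$ and inverse temperature $\alpha>0$, the mean-field equations are
$$
x_i=\frac1{1+\exp\big(\alpha\,\partial_{x_i}\Phi(x)\big)} .
$$
They also describe the rest points of a continuous Hopfield network without self-connections (Hopfield, 1984).

Let $L$ bound the derivatives of $\Phi$. We have $g/(1+e^{\alpha g})\le1/\alpha$ for all $g\ge0$. So any $x\in[0,1]^d$ that satisfies the equations within $\epsilon$ is a $(1/\alpha+L\epsilon)$-equilibrium. With the weights, $\alpha$ and $\epsilon$ given in binary, finding *any* approximate mean-field fixed point, stable or not, is therefore CLS-hard.

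## 5 Conclusion

We have shown that pairwise cooperation with two actions per agent already has the full worst-case complexity of finding a stationary point of a smooth function. The same hardness holds for policy search with two decisions and for mean-field inference in Boltzmann machines.

The interaction graph of our game has unbounded degree and is not bipartite, and we do not know whether hardness persists under either restriction. The bipartite case would cover restricted Boltzmann machines and teams of two agents with private observations. The construction also relies on exact cancellations, so it says nothing about randomly perturbed games.
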